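# Optimal Convergence Rate of Empirical Bayes Tests for All Scale and Location Families with Monotone Likelihood Ratio

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Empirical Bayes testing under linear loss is considered for $X=\theta U$, where the known distribution of $U$ is restricted only by the monotone likelihood ratio property. For every such family, a minimum distance test has regret $n^{-1/2+o(1)}$ uniformly over all priors on a compact subinterval of $(0,\infty)$, and the exponent $1/2$ is optimal. No power of $\log n$ can replace the factor $n^{o(1)}$ for all families. If the Bayes test has a nondegenerate critical point, the rate $n^{-2/3+o(1)}$ is attainable in every family, and $n^{-1+o(1)}$ in every smooth family. For location families, a bound $C\sigma n^{-1/2}(\log n)^3$ holds over all priors with finite mean, where $\sigma^2$ is the error variance and $C$ is absolute.

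*Keywords:* Empirical Bayes, minimax regret, monotone likelihood ratio, optimal rate of convergence, scale family.

## 1. Introduction

In the formulation of Robbins (1956), a decision problem recurs with parameters drawn independently from one unknown prior $G$. The observations from $n$ earlier occasions are used to choose a rule for the next one. The rule is judged by its regret, the excess of its risk over that of the Bayes rule for $G$. For Lebesgue densities, Singh (1979) and Singh and Wei (1992) proposed $n^{-1}$ as the limit to the speed at which the regret can vanish. Karunamuni (1996, 1999) asked for the optimal rates and for procedures attaining them.

For tests under linear loss, the available answers concern particular families. Exponential families were treated by Johns and Van Ryzin (1972) and Karunamuni (1996), and the normal family by Liang (2000) and Chen et al. (2026). The uniform family was treated by Gupta and Hsiao (1983), Van Houwelingen (1987), Karunamuni (1999) and Liang (2002). Each analysis rests on an identity expressing the Bayes test through the marginal distribution. For example, Liang (2002) estimates $(\theta_0-x)f_G(x)+F_G(x)-1$, whose sign determines the Bayes test for $U(0,\theta)$, and obtains the rate $n^{-1}$ when the marginal density is a polynomial.

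Such identities have been studied in general by Pensky (1997), Raphan and Simoncelli (2011) and Torres (2026). They yield a rate only if the operator involved is well behaved. For a scale family this operator is a ratio of Mellin transforms, whose denominator may vanish or decay irregularly. Benhaddou and Pensky (2013, Section 6.3) note the difficulty of finding a general rule in that case. One may instead estimate $G$ first, as in Robbins (1964). But bounds obtained through the error in $G$, such as those of Vashistha et al. (2026), inherit deconvolution rates, which can be logarithmic (Fan, 1991).

We show that no such identity is needed, and determine the optimal exponent for every scale or location family with monotone likelihood ratio. The main tool, Lemma 3.1, says that two priors with close marginals have almost equally close risk functions, however ill posed the recovery of the prior may be. Section 2 describes the problem. Section 3 constructs the tests and bounds their regrets, and Section 4 gives lower bounds. The lemmas of Section 3 are proved in the Appendix.

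## 2. The Decision Problem and a Bayes Test

We test $H_0:\theta\le\theta_0$ against $H_1:\theta>\theta_0$. A wrong decision costs $|\theta-\theta_0|$ and a correct one costs nothing. Both kinds of family can be written as

$$Y=\eta+Z,\qquad \theta-\theta_0=w(\eta),\tag{2.1}$$

with $Z$ independent of $\eta$.

- For a **scale family** $X=\theta U$ with $\theta,U>0$, take $Y=\log(X/\theta_0)$, $\eta=\log(\theta/\theta_0)$, $Z=\log U$ and $w(\eta)=\theta_0(e^\eta-1)$.
- For a **location family** $X=\theta+Z$, take $Y=X-\theta_0$ and $w(\eta)=\eta=\theta-\theta_0$.

In both cases, monotone likelihood ratio means that the known density $f$ of $Z$ is log-concave. This is our only standing assumption. The family $U(0,\theta)$ corresponds to $f(z)=e^zI(z<0)$.

Let $(\alpha,\beta)$ be the interior of the support of $f$, and set $f=0$ outside it. For a function or signed measure $\mu$, write $\hat\mu(t)=\int e^{ity}\mu(dy)$, and let $\phi=\hat f$. Total variation norm is denoted by $\|\cdot\|$. A log-concave density has exponential tails and bounded variation. Hence, for some $0<b\le1$ and all real $y,t$,

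$$f(y)\le Ce^{-2b|y|},\qquad |\phi(t)|\le C/|t|,\qquad |\phi(z)|\le C\ \text{ for }|\mathrm{Im}\,z|\le b.\tag{2.2}$$

Regard $G$ as the distribution of $\eta$, with $\int|w|\,dG<\infty$, and put $f_G=f*G$. A test accepting $H_1$ with probability $\delta(y)$ has Bayes risk

$$R(G,\delta)=\int\delta(y)H_G(y)\,dy+C_G,\qquad H_G(y)=-\int w(\eta)f(y-\eta)\,dG(\eta),\tag{2.3}$$

where $C_G$ does not depend on $\delta$.

We have $H_G(y)\ge0$ for $y\le\alpha$ and $H_G(y)\le0$ for $y\ge\beta$. On $(\alpha,\beta)$, the ratio $f(y-\eta)/f(y)$ is nondecreasing for $\eta>0$ and nonincreasing for $\eta<0$. Thus $H_G/f$ is nonincreasing there. Consequently a Bayes test is

$$\delta_G(y)=I(y>a_G),\qquad a_G=\inf\{y:H_G(y)<0\}\in[-\infty,\infty].$$

Let $G'$ be another prior, let $D=H_G-H_{G'}$, and let $J_*$ be the open interval between $a_G$ and $a_{G'}$. On $J_*$, one of $H_G,H_{G'}$ is nonnegative and the other is nonpositive. Therefore, for every interval $J\subset J_*$,

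$$R(G,\delta_{G'})-R(G,\delta_G)=\int_{J_*}|H_G|,\qquad \int_J|H_G|\le\Big|\int_JD\Big|.\tag{2.4}$$

## 3. Empirical Bayes Testing

### 3.1. Empirical Bayes framework

The past data $Y_1,\dots,Y_n$, $n\ge2$, are independent with density $f_G$. The regret of a test $\delta_n$ based on them is

$$\mathrm{Reg}(G,\delta_n)=E\,R(G,\delta_n)-R(G,\delta_G).$$

Fix a compact interval $\Omega$ with $0$ in its interior, and let $\mathcal P$ be the class of all priors on $\Omega$. The minimax regret is

$$\mathcal R_n=\inf_{\delta_n}\sup_{G\in\mathcal P}\mathrm{Reg}(G,\delta_n).$$

By (2.2), $|H_G(y)|\le Ce^{-2b|y|}$ on $\mathcal P$. Faster rates will be obtained under the following conditions on a prior $G$ and on a class $\mathcal G\subset\mathcal P$.

**[G1]** For some $c_0>0$, $|a_G|\le1/c_0$ and $|H_G(y)|\ge c_0|y-a_G|$ whenever $|y-a_G|\le c_0$.

**[G2]** For some integer $s\ge1$, the functions $H_G$, $G\in\mathcal G$, have $s$ derivatives, bounded uniformly over $\mathcal G$ on each compact set.

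Condition [G1] corresponds to conditions [G2] and [G4] of Liang (2002). If $f$ is positive and continuously differentiable, with $f'/f$ strictly decreasing, then [G1] holds for every $G\in\mathcal P$ such that $H_G$ takes both signs, because $(H_G/f)'<0$. Our condition [G2] holds for all of $\mathcal P$ when $f\in C^s(\mathbb R)$.

Constants $c,C>0$ may depend on $f$, $\Omega$, $\theta_0$, an exponent $\gamma$, and the constants in these conditions. They do not otherwise depend on $G$ or $n$.

### 3.2. Construction of an empirical Bayes test

Let $\phi_n(t)=n^{-1}\sum_je^{itY_j}$, which for a scale family is the empirical Mellin transform. Define

$$Q_n(G)=\int_{-n-1}^{n+1}\big|\phi_n(t)-\phi(t)\hat G(t)\big|^2\frac{dt}{1+|t|}.\tag{3.1}$$

This is a convex quadratic function of $G$. Choose $G_n\in\mathcal P$ with $Q_n(G_n)\le\inf_{\mathcal P}Q_n+1/n$. For measurability, take the first such member of a fixed weakly dense sequence. The proposed test is

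$$\delta_n^*=\delta_{G_n}.$$

It is a minimum distance procedure in the spirit of Robbins (1964), and there is no bandwidth to select.

### 3.3. Asymptotic optimality of $\delta_n^*$

**Lemma 3.1.** *For each $\gamma>0$ there is a constant $C$ such that, for all signed measures $\Delta$ on $\Omega$, all real $t$ and all $n$,*

$$|\phi(t)\widehat{w\Delta}(t)|^2\le Cn^\gamma\int_{t-1}^{t+1}|\phi(u)\hat\Delta(u)|^2du+Cn^{-3}\|\Delta\|^2.$$

The lemma requires no lower bound on $|\phi|$ and no information about its zeros.

**Lemma 3.2.** *Let $\mathcal G$ satisfy [G2], let $G,G'\in\mathcal G$, and let $G$ satisfy [G1]. Then, for $0<h\le1$,*

$$R(G,\delta_{G'})-R(G,\delta_G)\le C\Big(h^{-1}\sup_{|J|=h}\Big|\int_J(H_G-H_{G'})\Big|+h^s\Big)^2,$$

*where the supremum is over intervals of length $h$.*

Together with Theorem 4.1, the next theorem is our main result.

**Theorem 3.1.** *Consider any scale or location family with monotone likelihood ratio, and any $\gamma>0$.*

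*(a) For all $G\in\mathcal P$, $\mathrm{Reg}(G,\delta_n^*)\le Cn^{-1/2+\gamma}$.*

*(b) If $f\in C^\infty(\mathbb R)$, then $\mathrm{Reg}(G,\delta_n^*)\le Cn^{-1+\gamma}$ for all $G\in\mathcal P$ satisfying [G1].*

*Proof.* Put $\Delta=G_n-G$ and $D=H_G-H_{G_n}=f*(w\Delta)$. By the choice of $G_n$,

$$\int_{-n-1}^{n+1}|\phi\hat\Delta|^2\frac{dt}{1+|t|}\le4Q_n(G)+\frac2n.$$

Since $E|\phi_n(t)-\phi(t)\hat G(t)|^2\le1/n$, we have $EQ_n(G)\le2n^{-1}\log(n+2)$. Integrating Lemma 3.1, with $\gamma/4$ in place of $\gamma$, against $(1+|t|)^{-1}$ gives

$$ES_n^2\le Cn^{-1+\gamma/2},\qquad\text{where } S_n^2=\int_{-n}^n|\hat D(t)|^2\frac{dt}{1+|t|}.\tag{3.2}$$

The Fourier transform of the indicator of a bounded interval $J$ has modulus at most $(|J|+2)/(1+|t|)$. Also $|\hat D(t)|\le C/|t|$. Parseval's formula and the Cauchy–Schwarz inequality yield

$$\Big|\int_JD\Big|\le C(|J|+2)\big(S_n\sqrt{\log n}+n^{-1}\big).\tag{3.3}$$

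Let $L=(\log n)/(2b)$. The integral of $|H_G|$ outside $[-L,L]$ is at most $C/n$. Applying (2.4) and (3.3) to $J=J_*\cap[-L,L]$, we obtain

$$\mathrm{Reg}(G,\delta_n^*)\le C(\log n)^{3/2}(ES_n+n^{-1}).$$

This proves (a).

In (b), the class $\mathcal P$ satisfies [G2] for every $s$. Lemma 3.2, (3.2) and (3.3) bound the regret by $C(h^{-2}n^{-1+\gamma/2}\log n+h^{2s})$. Take $h=n^{-\gamma/8}$ and $s\ge4/\gamma$. □

### 3.4. Intermediate rates

A second test also reaches the rates between these two extremes. For a bounded interval $J$, let $k_J(\eta)=-w(\eta)P(\eta+Z\in J)$, so that $\int k_J\,dG=\int_JH_G$. Let $u_J$ minimize

$$v_J(u)=\sup_{\eta\in\Omega}|Eu(\eta+Z)-k_J(\eta)|^2+n^{-1}\|u\|_2^2$$

over real $u\in L^2(\mathbb R)$. The minimizer exists because $v_J$ is continuous, convex and coercive.

**Lemma 3.3.** *For each $\gamma>0$, $v_J(u_J)\le Cn^{-1+\gamma}|J|$ for all $J$ and $n$.*

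Let $\mathcal J_n$ consist of the $O(n^4)$ intervals with distinct endpoints in $n^{-1}\mathbb Z\cap[-n,n]$. We use the median-of-means device of Nemirovsky and Yudin (1983). Form $m=\lceil48\log n\rceil$ disjoint blocks of $\lfloor n/m\rfloor$ observations, and let $W_J$ be the median of the block averages of $u_J(Y_j)$.

Given a class $\mathcal G\subset\mathcal P$, which may be $\mathcal P$ itself, choose $\tilde G_n\in\mathcal G$ as in Subsection 3.2 to minimize

$$\max_{J\in\mathcal J_n}|J|^{-1/2}\Big|W_J-\int_JH_{G'}\Big|$$

over $G'\in\mathcal G$ to within $1/n$. Put $\tilde\delta_n=\delta_{\tilde G_n}$. If $n<m$, use any test.

**Theorem 3.2.** *Consider any scale or location family with monotone likelihood ratio. For every $\gamma>0$ and $G\in\mathcal G$, $\mathrm{Reg}(G,\tilde\delta_n)$ is at most*

*(a) $Cn^{-1/2+\gamma}$ in all cases;*

*(b) $Cn^{-2/3+\gamma}$ if $G$ satisfies [G1];*

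*(c) $Cn^{-2s/(2s+1)+\gamma}$ if $G$ satisfies [G1] and $\mathcal G$ satisfies [G2].*

*Proof.* We may suppose that $\gamma<1$ and that $n$ is large. Put $\xi=n^{-1/2+\gamma/2}$.

Since $f_G\le\|f\|_\infty$, each block average estimates $\int_JH_G$ with mean squared error at most $Cm\,v_J(u_J)$. By Lemma 3.3 with $\gamma/2$ in place of $\gamma$, its error exceeds $\xi|J|^{1/2}$ with probability at most $1/4$. By Hoeffding's inequality, the error of $W_J$ does so with probability at most $e^{-m/8}\le n^{-6}$.

Outside an event of probability $O(n^{-2})$, the function $D=H_G-H_{\tilde G_n}$ therefore satisfies $|\int_JD|\le3\xi|J|^{1/2}$ for all $J\in\mathcal J_n$. Since $D$ is bounded and has exponential tails,

$$\Big|\int_JD\Big|\le3\xi|J|^{1/2}+C/n\quad\text{for every bounded interval }J.\tag{3.4}$$

The exceptional event contributes $O(n^{-2})$ to the regret.

Part (a) follows from (3.4) as in Theorem 3.1. For (b), let $J=J_*\cap[a_G-c_0,a_G+c_0]$. By [G1], (2.4) and (3.4),

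$$c_0|J|^2/2\le3\xi|J|^{1/2}+C/n.$$

Thus $|J|\le C\xi^{2/3}<c_0$. Hence $J=J_*$, and the excess risk is at most $C\xi^{4/3}$. For (c), Lemma 3.2 and (3.4) with $h=\xi^{2/(2s+1)}$ give the bound $C\xi^{4s/(2s+1)}$. □

### 3.5. Location families with unrestricted priors

For location families, compactness can be dropped and the bound made uniform over families.

**Lemma 3.4.** *There are absolute constants $c,C$ such that, if $f$ is log-concave with mean zero and variance one, then for every interval $J$ of length $c$,*

$$\int_J\frac{|\phi'(t)|}{\max(|\phi(t)|,1/n)}\,dt\le C(\log n)^2.$$

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. For every location family with log-concave error density of variance $\sigma^2$, there is a test $\delta_n$ such that, for all priors $G$ on $\mathbb R$ with finite mean,*

$$\mathrm{Reg}(G,\delta_n)\le C\sigma n^{-1/2}(\log n)^3.$$

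*Proof.* By shifting and rescaling the data, assume that $EZ=0$ and $\sigma=1$. Then (2.2) holds with absolute constants (Kim and Samworth, 2016, Theorem 2). By unimodality, $zf(z)$ has variation at most $C$. Thus $|\phi'(t)|\le\min(|t|,C/|t|)$. Also $|\phi|\ge1/2$ on $[-1,1]$.

The function $z\mapsto E[Z\,I(Z\le z)]$ has Fourier transform $\phi'(t)/t$. Hence

$$M(a):=E[Z\,I(Y\le a)]=\frac1{2\pi}\int e^{-ita}\frac{\phi'(t)}t\hat G(t)\,dt.$$

With $T_n=\{t:|t|\le n,\ |\phi(t)|\ge1/n\}$, define the real-valued estimator

$$M_n(a)=\frac1{2\pi}\int_{T_n}e^{-ita}\frac{\phi'(t)}{t\phi(t)}\phi_n(t)\,dt.$$

Lemma 3.4 gives

$$E\sup_a|M_n(a)-M(a)|\le\frac C{\sqrt n}\int_{-n}^n\frac{|\phi'(t)|\,dt}{|t|\max(|\phi(t)|,1/n)}+\frac Cn\le\frac{C(\log n)^3}{\sqrt n}.$$

Let $L=\lceil b^{-1}\log n\rceil$. Since $\eta=Y-Z$, the risk of the test $I(y>a)$, $|a|\le L$, equals

$$E[Y\,I(-L<Y\le a)]-M(a)$$

plus a term free of $a$. Estimate the first term by its sample mean. By integration by parts and the Dvoretzky–Kiefer–Wolfowitz inequality, its expected uniform error is at most $CL/\sqrt n$. Let $\delta_n$ use the threshold minimizing the resulting risk estimate over $n^{-1}\mathbb Z\cap[-L,L]$.

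It remains to compare the best grid point with $a_G$. Since $|H_G(y)|\le C(1+|y|)$, discretization costs at most $CL/n$. If $a_G>L$, replacing $a_G$ by $L$ costs at most

$$E[|\eta|\,I(\eta<0,\,Y>L)]\le E[Z\,I(Z>L)]\le C/n.$$

The case $a_G<-L$ is symmetric. □

## 4. Lower Bounds of Minimax Regret

Write $\mathcal H^2(G_0,G_1)=\int(f_{G_0}^{1/2}-f_{G_1}^{1/2})^2$. We use Le Cam's two-point argument in a form close to Lemma 4.1 of Liang (2002). It applies on any scale for the observation.

**Lemma 4.1.** *If $\mathcal H^2(G_0,G_1)\le1/(4n)$, then every test $\delta_n$ satisfies*

$$\max_{j=0,1}\mathrm{Reg}(G_j,\delta_n)\ge\frac14\int_{\{H_{G_0}H_{G_1}<0\}}\min(|H_{G_0}|,|H_{G_1}|).$$

*Proof.* The two distributions of the past data have total variation distance at most $\sqrt n\,\mathcal H\le1/2$. Where $H_{G_0}H_{G_1}<0$, the two probabilities of departing from the Bayes action therefore sum to at least $1/2$. Integrate, using (2.3). □

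**Theorem 4.1.** *Consider any scale or location family with monotone likelihood ratio.*

*(a) If $f$ has finite Fisher information for location, or its support has a finite endpoint, then $\mathcal R_n\ge cn^{-1/2}$ for all $n$.*

*(b) In every case, $\mathcal R_n\ge cn^{-1/2}(\log n)^{-2}$ for infinitely many $n$.*

*Consequently $\limsup_n\log\mathcal R_n/\log n=-1/2$ for every family, and under (a) the limit exists.*

*Proof.* Let $\langle\eta\rangle$ denote the unit mass at $\eta$, and let $p=\kappa n^{-1/2}$ with $\kappa>0$ small. Note that $w(\eta)/\eta$ is bounded above and below by positive constants on $\Omega$.

If the Fisher information is finite, then $\mathcal H^2(\langle p\rangle,\langle-p\rangle)\le Cp^2$. Lemma 4.1 gives $\mathcal R_n\ge cp$.

For the other cases, consider

$$G_j=\mu\langle-2d\rangle+jp\langle-d\rangle+\nu p\langle d\rangle+(1-\mu-jp-\nu p)\langle0\rangle,\qquad j=0,1,\tag{4.1}$$

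where $[-2d,2d]\subset\Omega$ and $\nu>0$ is a small constant. Then $f_{G_1}(y)-f_{G_0}(y)=p[f(y+d)-f(y)]$.

Suppose that $\beta<\infty$; a finite $\alpha$ is handled by reflection. Take $\mu=1/4$ and a fixed $d$ with $4d<\beta-\alpha$. We claim that

$$f(y+d)\le C[f(y)+f(y+2d)]\quad\text{a.e.}$$

Fix a mode of $f$. If it lies outside $[y,y+2d]$, the claim follows from monotonicity. Otherwise the right side is bounded below, since the support extends more than $2d$ on one side of the mode. The claim gives $\mathcal H^2\le\int(f_{G_1}-f_{G_0})^2/f_{G_0}\le Cp^2$.

On $(\beta-2d,\beta-3d/2)$ we have $f(y+2d)=0$, while $f(y\pm d)$ are bounded above and below. For small $\nu$, it follows that $H_{G_0}\le-cp$ and $H_{G_1}\ge cp$ there. Lemma 4.1 completes (a).

For (b), we may assume $f>0$ everywhere. Put $V=-\log f$. There are points $z_k\to-\infty$ with $-V'(z_k)\le V(z_k)^2$. Otherwise the bounded function $1/V$ would have derivative greater than one almost everywhere on a left half-line.

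Take $n=\lfloor1/f(z_k)\rfloor$, $d=V(z_k)^{-2}$ and $\mu=0$ in (4.1). Convexity of $V$ gives $f(y+d)\le ef(y)$ for $y\ge z_k$. It also gives $P(Z\le z_k+d)\le Cf(z_k+d)\le C/n$. Bounding the Hellinger integral by the chi-square integral to the right of $z_k$, and by the $L^1$ distance to the left, we get

$$\mathcal H^2\le Cp^2+Cp/n\le1/(4n).$$

On $(0,1)$ we have $H_{G_0}\le-cpd$ and $H_{G_1}\ge cpd$. Since $d\asymp(\log n)^{-2}$, this proves (b). The last assertion follows with Theorem 3.1. □

The next theorem shows that $\gamma$ cannot be taken to be zero in Theorem 3.1(a). In contrast with Theorem 3.3, no single power of $\log n$ suffices for all scale families.

**Theorem 4.2.** *Let $U=(A/B)^k$, where $A$ is standard exponential, $B$ is an independent $U(0,1)$ variable, and $k\ge4$ is an integer. This scale family has monotone likelihood ratio, and for all large $n$,*

$$\mathcal R_n\ge cn^{-1/2}(\log n)^{k-3}.$$

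*Proof.* The density of $\log U$ is a convolution of log-concave densities, so it is log-concave.

Use the observation $(X/\theta_0)^{1/k}$ and the parameter $\lambda=(\theta_0/\theta)^{1/k}$. The latter ranges over a compact interval $\Lambda\subset(0,\infty)$ with $1$ in its interior. The density is

$$p_\lambda(v)=\int_0^1\lambda ue^{-\lambda uv}du=\frac{1-(1+\lambda v)e^{-\lambda v}}{\lambda v^2}\ge\frac c{(1+v)^2},\qquad v>0.$$

For a suitable $C_1$, uniformly in $G$ and $v\ge C_1\log n$,

$$H_G(v)=\theta_0v^{-2}\{T(G)+O(1/n)\},\qquad T(G)=\int(\lambda^{-1}-\lambda^{-k-1})\,dG.\tag{4.2}$$

Fix $d>0$ with $1+d\in\Lambda$, and put $\lambda_j=1+dj/N$ for $0\le j\le N$. Define a signed measure $\Delta$ on these points by the partial fraction expansion

$$r(z)=\frac z{(\lambda_0+z)(\lambda_1+z)}\prod_{j=2}^N\frac{\lambda_j-z}{\lambda_j+z}=\int\frac\lambda{\lambda+z}\,d\Delta(\lambda).$$

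Then $\Delta(\Lambda)=r(0)=0$. Since $\prod_{j\ne i}|\lambda_j-\lambda_i|=(d/N)^Ni!(N-i)!\ge(d/(2e))^N$, the residues give $\|\Delta\|\le C_2^N$.

The coefficient of $z^j$ in $-r(-z)$ is $-\int\lambda^{-j}d\Delta$. Every factor of $-r(-z)$ has nonnegative Taylor coefficients. The coefficient of $z^{k+1}$ is therefore at least $c\binom{N-1}k$, while that of $z$ is at most one. Hence, for large $N$,

$$T(\Delta)\ge cN^k.\tag{4.3}$$

The function $q(v)=\int\lambda e^{-\lambda v}d\Delta$ has Laplace transform $r$. On the imaginary axis, each factor $(\lambda_j-z)/(\lambda_j+z)$ has modulus one and bounded first and second derivatives. Thus $|r^{(j)}(it)|\le CN^j/(1+|t|)$ for $j\le2$. By Plancherel's theorem, $\|v^jq\|_2\le CN^j$. Now

$$p_\Delta(v):=\int p_\lambda(v)\,d\Delta=\int_0^1uq(uv)\,du=v^{-2}\int_0^vxq(x)\,dx.$$

The middle expression and Minkowski's inequality give $\|p_\Delta\|_2\le C$. The last expression and the Cauchy–Schwarz inequality give $|p_\Delta(v)|\le CN^2v^{-2}$. Therefore

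$$\int p_\Delta(v)^2(1+v)^2dv\le CN^4.\tag{4.4}$$

Choose $N\asymp\log n$ with $C_2^N\le n^{1/4}$, and let $\varepsilon=\kappa N^{-2}n^{-1/2}$. The integrand of $T$ has opposite signs at the two endpoints of $\Lambda$, and $\varepsilon\|\Delta\|\to0$. So there is a positive measure $\Gamma$ on these endpoints with mass $1-\varepsilon\|\Delta\|$ and $T(\Gamma)=-\varepsilon T(|\Delta|)$. Put

$$G_\pm=\Gamma+\varepsilon(|\Delta|\pm\Delta).$$

These are priors, and (4.4) gives $\mathcal H^2(G_+,G_-)\le C\kappa^2/n\le1/(4n)$ for small $\kappa$. By (4.3), $\pm T(G_\pm)\ge cN^{k-2}n^{-1/2}$. Apply Lemma 4.1 and integrate (4.2) over $v\ge C_1\log n$. □

The exponents in Theorem 3.2(b) and (c) cannot be improved in general, because the uniform family already requires them. The construction is a standard one (compare Karunamuni, 1999).

**Theorem 4.3.** *For the family $U(0,\theta)$ and each $s\ge1$, there is a class $\mathcal G\subset\mathcal P$ satisfying [G2], whose members satisfy [G1] with a common $c_0$, over which the minimax regret is at least $cn^{-2s/(2s+1)}$ for all large $n$.*

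*Proof.* For a prior with density $g$,

$$e^{-y}H_G(y)=\theta_0\int_y^\infty(e^{-\eta}-1)g(\eta)\,d\eta.\tag{4.5}$$

Fix $a<0$ in the interior of $\Omega$. Choose a smooth density $g$ supported in $\Omega$ with $g(a)>0$ and $H_G(a)=0$. Let $\psi$ be smooth and compactly supported, with $\psi(0)=1$ and $\int\psi=0$. Put

$$h=n^{-1/(2s+1)},\qquad\chi(y)=\kappa h^s\psi((y-a)/h),\qquad g_\pm=g\pm(\chi-\chi').$$

For small $\kappa$ and large $n$, these are densities bounded below near $a$. Their marginals are $f_G\pm\chi$, so $\mathcal H^2\le C\kappa^2/n\le1/(4n)$. By (4.5),

$$H_{G_\pm}(y)=H_G(y)\pm\theta_0\Big[(1-e^y)\chi(y)-e^y\int_y^\infty\chi\Big].$$

The class of all these priors satisfies [G2] by this formula, and [G1] by (4.5). Moreover, $\pm H_{G_\pm}\ge ch^s$ on an interval of length $ch^s$ around $a$. Lemma 4.1 gives the bound $ch^{2s}$. □

## 5. Concluding Remarks

Theorems 3.1 and 4.1 answer Karunamuni's two questions, at the level of exponents, for all scale and location families with monotone likelihood ratio. The optimal exponent over $\mathcal P$ is always $1/2$, and one minimum distance construction attains it. At nondegenerate critical points, the $n^{-2/3}$ rate of Van Houwelingen (1987) extends to every such family, and Singh's rate $n^{-1}$ to every smooth one, up to a factor $n^{o(1)}$. We have not determined this factor for each family, and where an explicit identity exists it can give a sharper one.

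Some restriction on the priors is unavoidable for scale families. Let $U$ be the square of a $U(0,1)$ variable. Start from the unit mass at $\theta_0/2$ and move mass $1/(8n)$ to a point $\theta$. On the original scale this adds $-(\theta-\theta_0)/(16n\sqrt{x\theta})$ to $H_G(x)$ for $0<x<\theta$. Letting $\theta\to\infty$ in Lemma 4.1 shows that the minimax regret over all priors with finite mean is at least $\theta_0/8$ for every $n$.

Lemma 3.1 does not use monotone likelihood ratio. Suppose only that $f$ obeys the first bound in (2.2) and that $\int|t|^{2s}|\phi(t)|^2dt<\infty$ for some $s>0$. A Bayes test for $G_n$ then has excess risk at most $\|D\|_1\le C\sqrt{\log n}\,\|D\|_2+C/n$. Also $\|D\|_2^2\le C(TS_n^2+T^{-2s})$ for $1\le T\le n$. Taking $T=n^{1/(2s+1)}$ and using (3.2) gives regret $O(n^{-s/(2s+1)+\gamma})$ uniformly over $\mathcal P$. This is the usual exponent for estimating a density of smoothness $s$ from direct observations.

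## 6. Appendix

**Proof of Lemma 3.1**

Assume $\|\Delta\|=1$, and put $\varepsilon^2=\frac12\int_{t-1}^{t+1}|\phi\hat\Delta|^2$. Then $\varepsilon\le1$, and $\varepsilon>0$ by analyticity. We show that, for every $0<\tau<1$,

$$|\phi(t)|\max_{|z|\le1}|\hat\Delta(t+z)|\le C_\tau\varepsilon^\tau,\tag{A.1}$$

with $C_\tau$ independent of $t$ and $\Delta$.

This suffices. Indeed, $\widehat{w\Delta}(t)$ equals $\theta_0[\hat\Delta(t-i)-\hat\Delta(t)]$ for a scale family and $-i\hat\Delta'(t)$ for a location family. Both are bounded by a constant times the maximum in (A.1). If $3(1-\tau)/\tau\le\gamma$, then separating the cases $\varepsilon^{2\tau}\le n^{-3}$ and $\varepsilon^{2\tau}>n^{-3}$ gives $\varepsilon^{2\tau}\le n^\gamma\varepsilon^2+n^{-3}$.

Put $\rho=\tau^{1/3}$.

*Step 1: the product is small on a small disc.* The function $F(z)=\phi(t+z)\hat\Delta(t+z)$ is analytic and bounded by $C$ on $|z|\le b$. Let $P$ be its Taylor polynomial of degree $N=\lceil\log_2(1/\varepsilon)\rceil$. Cauchy's estimates give $|F-P|\le C\varepsilon$ on $|z|\le b/2$. Thus $P$ has norm at most $C\varepsilon$ in $L^2[-b/2,b/2]$.

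Laplace's formula for the Legendre polynomials,

$$L_j(\zeta)=\frac1\pi\int_0^\pi\big(\zeta+\sqrt{\zeta^2-1}\cos u\big)^jdu,$$

shows that $|L_j(\zeta)|\le(1+2|\zeta|)^j$. Expand $P$ in the polynomials $L_j(2z/b)$ and apply the Cauchy–Schwarz inequality. This gives

$$|P(z)|\le C\varepsilon(N+1)e^{4N|z|/b}.$$

Choose $0<r_1\le b/2$ with $4r_1/(b\log2)<1-\rho$. Then

$$|F(z)|\le C\varepsilon^\rho\quad\text{for }|z|\le r_1.\tag{A.2}$$

*Step 2: separation of the factors.* As in Mahler (1960), we use circular means of the logarithm of the modulus, which are additive over products. For analytic $q$, let

$$m_q(r)=\frac1{2\pi}\int_0^{2\pi}\log|q(re^{iu})|\,du.$$

By Jensen's formula, $m_q(r)\ge\log|q(0)|$, and $m_q$ is convex in $\log r$. Choose first $r_2>1$ and then $r_3>r_2$ so that

$$\frac{r_2-1}{r_2+1}\ge\rho,\qquad\frac{\log(r_3/r_2)}{\log(r_3/r_1)}\ge\rho.$$

Let $\Omega\subset[-A,A]$, and let $C_0\ge1$ bound $|\phi|$ on $|\mathrm{Im}\,z|\le b$. Define

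$$p(z)=\phi(t+z)/C_0,\qquad q(z)=e^{-Ar_3}\hat\Delta(t+z).$$

Then $|p|\le1$ on $|z|\le b$ and $|q|\le1$ on $|z|\le r_3$.

Since $m_q\le0$ up to radius $r_3$, convexity gives $m_q(r_2)\le\rho\,m_q(r_1)$. The normalized Poisson kernel of the disc of radius $r_2$ is at least $(r_2-1)/(r_2+1)$ at points $|z|\le1$. As $\log|q|$ is subharmonic and nonpositive,

$$\log|q(z)|\le\rho\,m_q(r_2)\le\rho^2m_q(r_1),\qquad|z|\le1.$$

Also $\log|p(0)|\le m_p(r_1)\le\rho^2m_p(r_1)$. Adding these inequalities and using (A.2),

$$\log|p(0)q(z)|\le\rho^2m_{pq}(r_1)\le\rho^2\log(C\varepsilon^\rho).$$

The three radii do not depend on $t$ or $\Delta$, so (A.1) follows. □

**Proof of Lemma 3.2**

Let $D=H_G-H_{G'}$ and $d=\sup\{|D(y)|:|y-a_G|\le c_0\}$. On $J_*$ we have $|H_G|\le|D|$. If $d<c_0^2$, then [G1] forces $|J_*|\le d/c_0$, and the excess risk is at most $d^2/c_0$. If $d\ge c_0^2$, it is at most $\|H_G\|_1\le Cd^2$.

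To bound $d$, differentiate at $y$ the polynomial interpolating an antiderivative of $D$ at $y,y+h,\dots,y+sh$. This gives

$$D(y)=h^{-1}\sum_{j=1}^sb_j\int_{y+(j-1)h}^{y+jh}D+O(h^s),$$

where the $b_j$ depend only on $s$. By [G2], the remainder is uniform for $|y|\le c_0+1/c_0$. □

**Proof of Lemma 3.3**

We pass from an inequality to a linear estimator by duality, as in Donoho and Liu (1991). Integrate Lemma 3.1 over $|t|\le n$, and use $|\phi(t)|\le C/|t|$ elsewhere. Plancherel's theorem gives

$$\|f*(w\Delta)\|_2\le Cn^{\gamma/2}\|f*\Delta\|_2+Cn^{-1/2}\|\Delta\|.$$

Since $\int k_J\,d\Delta=-\int_Jf*(w\Delta)$, it follows that

$$\Big|\int k_J\,d\Delta\Big|\le A_1\|f*\Delta\|_2+A_2\|\Delta\|,\tag{A.3}$$

where $A_1=Cn^{\gamma/2}|J|^{1/2}$ and $A_2=Cn^{-1/2}|J|^{1/2}$.

The functions $\eta\mapsto Eu(\eta+Z)$ with $\|u\|_2\le A_1$ form a convex subset of $C(\Omega)$. Suppose that its distance from $k_J$ exceeds $A_2$. The Hahn–Banach theorem then provides $\Delta$ with $\|\Delta\|=1$ and

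$$\int k_J\,d\Delta>A_2+\sup_{\|u\|_2\le A_1}\int u\,(f*\Delta)=A_2+A_1\|f*\Delta\|_2.$$

This contradicts (A.3). Hence $v_J(u_J)\le A_2^2+A_1^2/n$. □

**Proof of Lemma 3.4**

Here (2.2) has absolute constants, and $|\phi'|,|\phi''|\le1$ on the real line. Let $|J|=b/4$. If $|\phi|\le n^{-2}$ throughout $J$, Taylor's formula with step $b/(8n)$ gives $|\phi'|\le C/n$ on $J$. The integral is then bounded.

Otherwise choose $t_0\in J$ with $|\phi(t_0)|>n^{-2}$. Then $|\phi(z)/\phi(t_0)|<e^K$ on $|z-t_0|\le b$, with $K=C\log n>1$. Under this hypothesis, Landau's lemma (Titchmarsh, 1986, Section 3.9, Lemma α) states that

$$\Big|\frac{\phi'(t)}{\phi(t)}-\sum_j\frac1{t-z_j}\Big|\le\frac{CK}b\qquad\text{for }|t-t_0|\le b/4,$$

where the $z_j$ are the zeros of $\phi$ in $|z-t_0|\le b/2$, counted with multiplicity. By Jensen's formula there are at most $K/\log2$ of them.

The integrand in the lemma is also at most $n$. It is therefore bounded by $CK+\sum_j\min(n,|t-\mathrm{Re}\,z_j|^{-1})$. Each summand has integral at most $C\log n$ over $J$. □
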